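# Proximal Synthetic Controls with Unknown Donors and Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Proximal synthetic control (SC) methods correct for imperfect pre-treatment fit by dividing the control units into donors and proxies. We study what can be learned when the $N$ controls are known only to contain $k\ge2$ disjoint groups, each informative about all latent factors. The controls are assumed to be unaffected by treatment, with errors that are uncorrelated across units. In the linear factor model, no selection is needed. Random scores assigned to the controls give linear moment equations whose solutions are all valid SC weights, and a closed-form estimator that is asymptotically normal for fixed loadings. Uniformly over factor strength, however, not knowing the groups is costly. Consider Gaussian panels of $T$ independent periods with bounded covariance and factor shift, $N\ge k^2$, and groups with condition number at most $\kappa$, where $\kappa\ge20k^3$. The minimax error is of order $\min\{1,\kappa^{\Theta(d)}T^{-1/4}\}$, where $d$ is the radius of the largest ball in the $k$-regular tree with at most $N+1$ vertices. This cost is exponential in $N$ for two groups and polynomial for three or more. In the nonparametric model with overlap and conditionally independent units, where each group is complete and carries a bridge function, the effect is identified if and only if $N<k^2$.

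## 1 Introduction

SC methods estimate the effect of an intervention on one unit by comparing it with a weighted combination of untreated units (Abadie et al., 2010). When outcomes are noisy measurements of latent factors and the number of controls is fixed, least squares weights are generally inconsistent (Ferman and Pinto, 2021). Shi et al. (2021) removed this bias through proximal causal inference (Miao et al., 2018). They divide the controls into donors, which form the SC, and proxies, which serve as instruments for the donors. They also give a nonparametric version, in which a confounding bridge function replaces the weights.

Their theory takes the division as given, as does the doubly robust extension of Qiu et al. (2024). In practice it comes from the data. In the German reunification study of Shi et al., the donors are the five countries weighted by an earlier SC fit, and the other eleven are proxies. They leave donor selection, and its effect on inference, as an open problem.

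Related questions have been studied. Kummerfeld et al. (2024) and Xie et al. (2024) search for proxies in linear models by testing rank constraints. Yu et al. (2025) allow some designated proxies to be invalid, and O'Riordan and Gilligan-Lee (2024) screen donors for spillovers. In finite-dimensional latent variable models, the mere existence of a suitable grouping gives identification (Anderson and Rubin, 1956; Allman et al., 2009). Estimation of factor models with unknown error variances typically uses a specified grouping (Ihara and Kano, 1986) or a bound on the leverage of each unit (Saunderson et al., 2012; Zhang et al., 2022). The nonparametric theorem of Hu and Schennach (2008) assigns each measurement a known role. To our knowledge, this literature determines neither the cost of an unknown grouping nor whether nonparametric identification survives it.

In this paper we answer both questions, for controls that are unaffected by treatment and contain $k$ unknown informative groups.

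1. **Selection can be avoided in the linear model.** If errors are uncorrelated across units, every control can act as both donor and proxy. For fixed loadings, a central limit theorem for the sample moments then gives ordinary root-$T$ inference (Theorems 1 and 2).
2. **The worst-case cost is governed by the $k$-regular tree.** In a bounded Gaussian model with arbitrarily weak factors, $N\ge k^2$ and condition number bound $\kappa\ge20k^3$, we find the minimax error up to constants in the exponent (Theorems 3 and 4). With two groups, every method needs a number of periods exponential in $N$. With three, polynomially many suffice. Our estimators run in polynomial time.
3. **Nonparametric identification has a sharp threshold.** Under conditional independence, overlap, completeness and existence of bridge functions, the effect is identified exactly when $N<k^2$ (Theorem 5). With four controls, knowing that some valid division exists need not determine even the sign of the effect.

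Section 2 reviews the proximal approach, Section 3 states the results, and Section 4 discusses their limits. Proofs are in the Supplementary Material.

## 2 Review of proximal synthetic controls

We observe a treated unit $Y_t$ and controls $W_t=(W_{1t},\dots,W_{Nt})^\top$ for $t=1,\dots,T$. Treatment starts after period $T_0$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $C$ for universal constants.

**Assumption 1 (Consistency and no interference).** $Y_t=Y_t(0)$ for $t\le T_0$ and $Y_t=Y_t(1)$ for $t>T_0$. Treatment does not affect $W_t$.

**Assumption 2 (Linear factor model).**
$$Y_t(0)=\zeta_0+\mu_0^\top\lambda_t+\varepsilon_{0t},\qquad W_{it}=\zeta_i+\mu_i^\top\lambda_t+\varepsilon_{it},\qquad E[\varepsilon_{it}\mid\lambda_t]=0.$$
Before treatment, the errors of different units are uncorrelated. The effects $Y_t(1)-Y_t(0)$ are fixed, and the target $\tau$ is their post-treatment average.

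Moments are pooled over the periods of each regime. We normalize $\lambda_t\in\mathbb R^r$ to have mean zero and identity covariance before treatment, and write $\nu$ for its mean afterwards. Let $M$ have rows $\mu_1^\top,\dots,\mu_N^\top$, let $M_A$ keep the rows in $A$, and let $M_+$ be $M$ with $\mu_0^\top$ added as row $0$. We take $M_+$ to have rank $r\ge1$.

Given donors $\mathcal D$ and proxies $\mathcal Z$, the linear moment conditions of Shi et al. (2021), after centering, are
$$\operatorname{Cov}\Big(W_{it},\;Y_t-\sum_{j\in\mathcal D}\alpha_jW_{jt}\Big)=0,\qquad i\in\mathcal Z,\quad t\le T_0.\tag{1}$$
Under a rank condition, they identify weights with $\sum_j\alpha_j\mu_j=\mu_0$. We assume that suitable sets exist, without assuming that they are known.

**Assumption 3 (Spanning groups).** There are $k\ge2$ disjoint sets of controls $A_1,\dots,A_k$ and a constant $\kappa$ such that
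$$|M_+u|\le\kappa\,|M_{A_j}u|\qquad\text{for all }u\in\mathbb R^r,\ j=1,\dots,k.\tag{2}$$

Some finite $\kappa$ works exactly when the loadings of each group span $\mathbb R^r$. Any group can then serve as donors and any other as proxies. Condition (2) depends only on the column space of $M_+$, so it does not restrict factor strength, which we measure by the smallest singular value $s$ of $M$. It also implies $\mu_0=M^\top\alpha^*$ for some $|\alpha^*|\le\kappa$.

**Remark 1.** A known division needs less than (2), but an unknown one cannot rely on those weaker conditions. Suppose five units load equally on one factor, and after $T_0$ the means of controls 3 and 4 rise while those of 1 and 2 do not. Perhaps 3 and 4 each have a factor of their own, so that donor 1 and proxy 2 are valid. Or perhaps the common factor rose and 1 and 2 have their own factors, so that donor 3 and proxy 4 are valid. These explanations give different effects. Assumption 3 excludes such private factors.

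## 3 Synthetic controls without a known donor pool

### 3.1 Identifying and estimating the weights

Give each control a score $x_i\in[-1,1]$, and consider the pre-treatment equations
$$\operatorname{Cov}\Big(W_{it},\;x_iY_t-\sum_{j=1}^N(x_i-x_j)\alpha_jW_{jt}\Big)=0,\qquad i=1,\dots,N.\tag{3}$$
The term $j=i$ has coefficient zero, so no error variance enters. Scoring donors $0$ and proxies $1$, with $\alpha$ supported on the donors, gives (1). We instead use *scalar scores*, drawn independently from the uniform law on $[-1,1]$ and independently of the data.

**Theorem 1 (Identification without selection).** Under Assumptions 1–3, for almost every draw of scalar scores, (3) has a solution, and every solution satisfies $\sum_i\alpha_i\mu_i=\mu_0$.

Replacing a combinatorial search by a generic substitution is an idea of Edmonds (1967) and Lovász (1979).

To benefit from three or more groups, we also allow matrices as scores, as is done for noncommutative rank (Ivanyos et al., 2017). Let $X=\operatorname{diag}(X_1,\dots,X_N)$ have $m\times m$ blocks and $\|X\|\le1$. *Matrix scores* are $X_i=G_i/\max_j\|G_j\|$, where the $G_i$ have independent standard normal entries.

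Let $\widehat\Sigma$ be the pre-treatment sample covariance of $(Y_t,W_t)$, and let $e$ be the first basis vector of $\mathbb R^m$. Put
$$\widehat K=X(\widehat\Sigma_{WW}\otimes I_m)-(\widehat\Sigma_{WW}\otimes I_m)X,\qquad \widehat c=X(\widehat\Sigma_{WY}\otimes e).$$
For a tolerance $\eta>0$, define
$$\widehat v=\arg\min_{v\in\mathbb R^{Nm}}|\widehat Kv-\widehat c|^2+\eta^2|v|^2,\qquad \widehat\alpha_i=e^\top\widehat v_i,\tag{4}$$
where $\widehat v_i$ is the $i$th block. For $m=1$, this is a ridge solution of the sample version of (3). It uses neither $r$, $\kappa$ nor the groups.

### 3.2 Inference for the treatment effect

Let $\widehat\Delta$ be the post-treatment mean of $(Y_t,W_t)$ minus its pre-treatment mean. Its expectation is $\Delta=M_+\nu+(\tau,0,\dots,0)^\top$. We estimate $\tau$ by
$$\widehat\tau=\widehat\Delta_0-\sum_{i=1}^N\widehat\alpha_i\widehat\Delta_i.\tag{5}$$
Let $\widehat E$ be $\widehat\Sigma-M_+M_+^\top$ with its diagonal set to zero. Let $K$ and $c$ be $\widehat K$ and $\widehat c$ with $M_+M_+^\top$ in place of $\widehat\Sigma$.

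**Theorem 2 (Asymptotic normality).** Let Assumptions 1–3 hold with $N$, $M_+$ and $\nu$ fixed. Suppose $\sqrt T(\widehat E,\widehat\Delta-\Delta)$ has a centered normal limit, and take $\eta=T^{-1/3}$. For almost every draw of scalar scores,
$$\widehat\tau-\tau=(1,-\alpha^{\circ\top})(\widehat\Delta-\Delta)+q^\top(\widehat K\alpha^\circ-\widehat c)+o_p(T^{-1/2}),$$
where $\alpha^\circ$ and $q$ are the minimum-norm solutions of $K\alpha=c$ and $K^\top q=M\nu$. Their sample ridge versions are consistent.

The leading term is linear in $(\widehat E,\widehat\Delta-\Delta)$. If its limiting variance is positive, any consistent long-run covariance estimator gives valid Wald intervals.

Theorem 2 is pointwise. For a uniform bound, let $V$ be the column space of $M$, write $\mathbf V=V\otimes\mathbb R^m$, and define
$$\gamma=\min_{y\in\mathbf V,\,|y|=1}\min\{\operatorname{dist}(Xy,\mathbf V),\ \operatorname{dist}(X^\top y,\mathbf V)\}.$$

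**Theorem 3 (Finite-sample error).** Under Assumptions 1–3, if $\gamma>0$, $\|\widehat E\|\le\eta$ and $|\widehat\Delta-\Delta|\le\eta$, then
$$|\widehat\tau-\tau|\le\frac{22\kappa}{\gamma^2}\Big\{|\nu|\min\Big(\sqrt\eta,\frac\eta s\Big)+\eta\Big\}.\tag{6}$$
Moreover, the following hold for $0<\delta<1$.

(a) If the groups are known and $x_i=1(i\in A_2)$, then $\gamma^{-1}\le\sqrt2\,\kappa$.

(b) For scalar scores, with probability at least $1-\delta$,
$$\gamma^{-1}\le\kappa^{2r}\min\{C^N\delta^{-2},\,(Cr/\delta)^r\}.$$

(c) If $k\ge3$, then for matrix scores with $m\ge C\{N+\log(1/\delta)\}$, with probability at least $1-\delta$,
$$\gamma^{-1}\le50(5\kappa)^J,\qquad J=\Big\lceil\frac{\log(3r)}{\log(0.4k)}\Big\rceil.$$

When $\eta\asymp T^{-1/2}$, (6) is of order $T^{-1/2}$ for strong factors and at most of order $T^{-1/4}$ for weak ones.

### 3.3 The cost of not knowing the groups

The growth in (b) and (c) cannot be avoided by any method. Consider all panels satisfying Assumptions 1–3 with given $N,k,\kappa$, any $r$, and the following properties:

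- $T_0=T/2$, and the effect is a constant $\tau\in\mathbb R$.
- Periods are independent and Gaussian, with a constant mean in each regime.
- All periods have the same covariance $\Sigma$, with $\|\Sigma\|\le4$, and $|\nu|\le2$.

Let $R^*$ be the infimum of the radii $\rho$ for which some possibly randomized estimator $\widetilde\tau$ satisfies $P(|\widetilde\tau-\tau|>\rho)\le1/4$ throughout this class. Let $d$ be the largest integer with
$$k\sum_{j=0}^{d-1}(k-1)^j\le N.$$

**Theorem 4 (Minimax error).** If $N\ge k^2$ and $\kappa\ge20k^3$, then
$$\frac18\min\Big\{1,\Big(\frac{\kappa}{5k^2}\Big)^{(d-1)/4}T^{-1/4}\Big\}\;\le\;R^*\;\le\;C\min\{1,\kappa^{Cd}T^{-1/4}\}.$$
The upper bound is attained by (5), or by $\widehat\Delta_0$ when the minimum is one. If the groups are known, the radius $C\kappa^3(N/T)^{1/4}$ is attainable.

Here $d\ge2$ and $\kappa/(5k^2)\ge\kappa^{1/3}$, so both bounds have the form $\min\{1,\kappa^{\Theta(d)}T^{-1/4}\}$. For $k=2$ we have $d=\lfloor N/2\rfloor$, and for $k\ge3$ we have $d\asymp\log N/\log k$. The number of periods needed for a fixed small error is therefore as follows.

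| Knowledge about the controls | Periods needed |
|---|---|
| Two known groups | At most linear in $N$, for fixed $\kappa$ |
| $k\ge3$ unknown groups | $N^{\Theta(\log\kappa/\log k)}$ |
| Two unknown groups | $\kappa^{\Theta(N)}$ |

### 3.4 Nonparametric identification

We now drop linearity. The factor $\lambda$ takes values in a standard Borel space, with law $P_0$ before treatment and $P_1$ after. The target is the post-treatment mean $\tau=E[Y(1)-Y(0)]$.

**Assumption 2′ (Nonparametric factor model).** Given $\lambda$, the variables $Y(0),W_1,\dots,W_N$ are independent, with the same conditional laws in both regimes. The outcomes $Y(0)$ and $Y(1)$ are bounded, and $P_1$ has a bounded density with respect to $P_0$.

Call a set $A$ of controls *sufficient* if, before treatment, both of the following hold.

- It is complete: for integrable $f$, $E[f(\lambda)\mid W_A]=0$ implies $f(\lambda)=0$ almost surely.
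- It carries an integrable bridge function $h$, with $E[h(W_A)\mid\lambda]=E[Y(0)\mid\lambda]$.

A *grouping* is a list of $k\ge2$ disjoint sets of controls. Two groupings *cross* if every set of one meets every set of the other. Let $\mathcal F$ be a known family of candidate groupings.

**Assumption 3′ (Some candidate is valid).** For at least one grouping in $\mathcal F$, all $k$ sets are sufficient.

We call $\tau$ identified if any two structures that satisfy the assumptions, and give the same law of $(Y,W)$ in each regime, have the same $\tau$.

**Theorem 5 (Nonparametric identification).** Under Assumptions 1, 2′ and 3′, $\tau$ is identified if and only if no two members of $\mathcal F$ cross. In particular, if $\mathcal F$ contains all groupings into $k$ sets, then $\tau$ is identified if and only if $N<k^2$.

When two members cross, there are observationally equivalent structures whose effects have opposite signs. They have a binary treated outcome, integer-valued controls, bounded bridge functions, and $1/2\le dP_1/dP_0\le3/2$.

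**Remark 2.** For $N<k^2$ there is an explicit rule. Take any donor pool $\mathcal D$ with fewer than $k$ units for which $E[Y-h(W_{\mathcal D})\mid W_{\mathcal D^c}]=0$ has an integrable solution before treatment. The smallest sufficient group is such a pool. Any such pool misses an entire sufficient group, so $h$ is a bridge function. Theorem 5 also shows that choosing a cutoff in a pre-specified ranking of the controls preserves identification, because nested divisions do not cross.

**Remark 3.** The failure needs an infinite latent space. Suppose two equivalent structures each have finitely many latent classes. The joint law of two disjoint complete groups has rank equal to the number of classes. The two numbers therefore agree, and the groups of one structure are complete in the other. The first argument of Section D then gives equal effects.

## 4 Discussion

Prior knowledge of the donors and proxies has a different value in each of the settings above. With fixed loadings it is not needed for root-$T$ inference. With weak factors it can save exponentially many periods. Without a functional form it can be necessary for identification. One mechanism produces both negative results: in a Markov field on a tree, either the even or the odd vertices can be regarded as the latent factors.

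The results have limitations. Shi et al. (2021) permit correlated errors within a known donor pool and spillovers onto known proxies, whereas we permit neither. Our weights need not be convex, and we make no efficiency claim. The estimate depends on the scores, which should be fixed before the data are seen. The constants in the two exponents of Theorem 4 differ. We have not determined whether smoothness in a low-dimensional factor restores identification in Theorem 5, and we report no simulations.

## Supplementary Material

### A Proofs of Theorems 1 and 3

Let $L=MM^\top$, let $P$ project onto $V$, and let $Q=I-P$. Bold letters denote Kronecker products with $I_m$. With $a=\alpha^*\otimes e$, we have $K=X\mathbf L-\mathbf LX$ and $c=X\mathbf La$. Note that $\gamma\le1\le\kappa$, and that (2) gives
$$|y|\le\kappa|y_{A_j}|\qquad\text{for all }y\in V.\tag{7}$$

**Lemma 1.** If $\gamma>0$, then $Kv=c$ has a solution with $|v|\le2\kappa/\gamma$. For every $v$, the weights $\alpha_i=e^\top v_i$ satisfy $|L(\alpha-\alpha^*)|\le|Kv-c|/\gamma$.

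*Proof.* The map $\mathbf PX:\mathbf V^\perp\to\mathbf V$ has adjoint $\mathbf QX^\top$, which is bounded below by $\gamma$ on $\mathbf V$. So some $b\in\mathbf V^\perp$ with $|b|\le\kappa/\gamma$ satisfies $\mathbf PXb=-\mathbf PXa$. Then $v=a+b$ has $\mathbf Lv=\mathbf La$ and $\mathbf LXv=0$, and hence $Kv=c$.

For any $v$, we have $\mathbf Q(Kv-c)=\mathbf QX\mathbf L(v-a)$. Its norm is at least $\gamma|\mathbf L(v-a)|\ge\gamma|L(\alpha-\alpha^*)|$. ∎

**Proof of (6).** For diagonal $D$, the matrix $D\otimes I_m$ commutes with $X$. Hence $\|\widehat K-K\|\le2\eta$ and $|\widehat c-c|\le\eta$.

Put $B=2\kappa/\gamma$. At the solution from Lemma 1, the objective in (4) is at most $10\eta^2B^2$. Thus $|\widehat v|\le3.2B$ and $|\widehat K\widehat v-\widehat c|\le3.2\eta B$, which gives $|K\widehat v-c|\le11\eta B$.

For $z=\widehat\alpha-\alpha^*$, it follows that $|z|\le8\kappa/\gamma$ and $|Lz|\le22\kappa\eta/\gamma^2$. Since $|M^\top z|^2\le|z||Lz|$ and $|M^\top z|\le|Lz|/s$,
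$$|M^\top z|\le22\kappa\gamma^{-2}\min(\sqrt\eta,\eta/s).$$
Now (6) follows from $1+|\widehat\alpha|\le8\kappa/\gamma$ and the identity
$$\widehat\tau-\tau=(1,-\widehat\alpha^\top)(\widehat\Delta-\Delta)-\nu^\top M^\top z.\tag{8}$$

**Proof of (a).** For $y,y'\in V$, (7) gives
$$|Xy-y'|^2\ge|(y-y')_{A_2}|^2+|y'_{A_1}|^2\ge\kappa^{-2}(|y-y'|^2+|y'|^2)\ge\frac{|y|^2}{2\kappa^2}.$$

**Proof of (b).** Let the columns of $U$ be an orthonormal basis of $V$. Let $F(x)$ be the vector of all $2r\times2r$ minors of $[U,XU]$. By the Cauchy–Binet formula and a Schur complement,
$$|F(x)|^2=\det(U^\top XQXU).$$
The singular values of $QXU$ are at most one, and the smallest is $\gamma$. So $\gamma\ge|F(x)|$.

By Laplace expansion, $F(x)=\sum_{|S|=r}f_S\prod_{i\in S}x_i$, where
$$|f_S|^2=\det(U_S)^2\sum_{|I|=r,\ I\cap S=\emptyset}\det(U_I)^2.$$
Restricting to $I\subset A_1$ and $S\subset A_2$, and using (7),
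$$\sum_S|f_S|^2\ge\det(U_{A_1}^\top U_{A_1})\det(U_{A_2}^\top U_{A_2})\ge\kappa^{-4r}.$$

For vectors $f,g$ and $x$ uniform on $[-1,1]$,
$$E|f+xg|^{-1/2}\le C(|f|^2+|g|^2)^{-1/4}.$$
Indeed, if $|f|\ge2|g|$, then $|f+xg|\ge|f|/2$. Otherwise use $|f+xg|\ge|g||x-x_*|$ for a suitable $x_*$, together with $E|x-x_*|^{-1/2}\le2$.

Apply this bound to $x_N$. The stacked vector $(f,g)$ is affine in each remaining variable, and has the same sum of squared coefficients as $F$. By induction, $E|F|^{-1/2}\le C^N\kappa^r$. Markov's inequality gives the first bound in (b).

For the second, we use Carbery and Wright (2001, Theorem 8): a nonzero polynomial $p$ of degree at most $n$ satisfies $P(|p|\le tE|p|)\le Cnt^{1/n}$ under any log-concave law. Apply it to $p=|F|^2$, which has degree $2r$ and mean $3^{-r}\sum_S|f_S|^2$.

**Proof of Theorem 1.** By (b), $\gamma>0$ almost surely. Equations (3) read $K\alpha=c$. By Lemma 1, they have a solution, and every solution has $L(\alpha-\alpha^*)=0$. This means $M^\top\alpha=\mu_0$. ∎

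Part (c) needs two lemmas. The *leverages* of a subspace are the diagonal entries of its orthogonal projection. Rescaling coordinates to reduce leverage is an idea of Forster (2002) and Cohen et al. (2015). We need a bound on the size of the rescaling.

**Lemma 2.** If $k\ge3$, there is a diagonal $D$ with entries in $[(5\kappa)^{-J},1]$ such that all leverages of $DV$ are at most $0.45$.

*Proof.* Put $h=\log(20\kappa^2)$. Let $\omega$ minimize
$$\log\det\{U^\top\operatorname{diag}(e^{\omega_i})U\}-0.45\sum_i\omega_i\qquad\text{over }[-Jh-1,0]^N.$$
Let $D=\operatorname{diag}(e^{\omega_i/2})$, and let $\ell_i$ be the leverages of $DV$. The partial derivatives are $\ell_i-0.45$. So $\ell_i\ge0.45$ when $\omega_i<0$, and $\ell_i\le0.45$ when $\omega_i>-Jh-1$. It suffices to show that $\omega_i\ge-Jh$ for all $i$.

For $t>0$, let $S(t)=\{i:\omega_i\le-t\}$. Leverages sum to $r$, so $|S(t)|<3r$. Some group $A$ contains at most $|S(t)|/k$ elements of $S(t)$. If $y\in V$ vanishes on $A\cap S(t)$, then by (7),
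$$\sum_{i\in S(t+h)}e^{\omega_i}y_i^2\le e^{-t-h}\kappa^2|y_A|^2\le\frac1{20}\sum_ie^{\omega_i}y_i^2.$$

Consider the quadratic form $z\mapsto|z_{S(t+h)}|^2$ on $DV$. By the last display, at most $|S(t)|/k$ of its eigenvalues exceed $1/20$. All are at most one, and at most $|S(t+h)|$ are nonzero. Its trace is $\sum_{i\in S(t+h)}\ell_i$. Therefore
$$0.45\,|S(t+h)|\le|S(t)|/k+0.05\,|S(t+h)|.$$
So $|S(t+h)|\le|S(t)|/(0.4k)$, and $S(t+Jh)$ is empty for every $t>0$. ∎

The next lemma is in the spirit of Bandeira et al. (2023). We prove it from two classical results.

- *Gordon (1985).* Let $\mathcal X_{yv}$ and $\mathcal Y_{yv}$ be continuous centered Gaussian processes on a product of compact sets. Suppose $E\mathcal X_{yv}\mathcal X_{y'v'}\ge E\mathcal Y_{yv}\mathcal Y_{y'v'}$, with equality when $y=y'$. Then $\min_y\max_v\mathcal X_{yv}$ stochastically dominates $\min_y\max_v\mathcal Y_{yv}$.
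- *Davidson and Szarek (2001, Theorem II.13).* For $n\le m$, all singular values of an $n\times m$ standard Gaussian matrix are within $\sqrt n+t$ of $\sqrt m$, with probability at least $1-2e^{-t^2/2}$.

**Lemma 3.** If all leverages of $V$ are at most $0.45$, then matrix scores with $m\ge C\{N+\log(1/\delta)\}$ give $\gamma\ge1/50$ with probability at least $1-\delta$.

*Proof.* Let $y\in\mathbf V$ and $v\in\mathbf V^\perp$ be unit vectors, viewed as $N\times m$ matrices with rows $y_i$ and $v_i$. With independent standard Gaussian $z\in\mathbb R^N$ and $g,h\in\mathbb R^{N\times m}$, define
$$\mathcal X_{yv}=\sum_i\big(v_i^\top G_iy_i+z_i|y_i||v_i|\big),\qquad \mathcal Y_{yv}=\sum_i\big(|y_i|\,g_i^\top v_i+|v_i|\,h_i^\top y_i\big).$$
The difference of their covariances is
$$\sum_i(|y_i||y_i'|-y_i^\top y_i')(|v_i||v_i'|-v_i^\top v_i').$$
It is nonnegative and vanishes when $y=y'$, so Gordon's theorem applies.

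The maximum over $v$ of the first part of $\mathcal Y_{yv}$ is
$$\|Q\operatorname{diag}(|y_i|)g\|_F\ge\sqrt{0.55}\,\sigma_{\min}(g).$$
For every $y$ and $v$, the second part is at least
$$-\|P\operatorname{diag}(|v_i|)h\|_F\ge-\sqrt{0.45}\,\|h\|.$$
Also $\sum_iz_i|y_i||v_i|\le|z|$. Writing $G=\operatorname{diag}(G_i)$, we obtain
$$\min_y|\mathbf QGy|\ge0.07\sqrt m-3(\sqrt N+t)$$
with probability at least $1-Ce^{-t^2/2}$. The same holds for $G^\top$, which has the same law. Moreover, $\max_i\|G_i\|\le3\sqrt m$ except with probability $2Ne^{-m/2}$. Take $t=\sqrt m/1000$ and $m$ as stated, so that the displayed bound is at least $0.06\sqrt m$. ∎

**Proof of (c).** Apply Lemma 3 to the space $DV$ of Lemma 2. Since $\mathbf D$ commutes with $X$ and $\|D\|\le1$, every $y\in\mathbf V$ satisfies
$$\operatorname{dist}(Xy,\mathbf V)\ge\operatorname{dist}(X\mathbf Dy,\mathbf D\mathbf V)\ge|\mathbf Dy|/50\ge(5\kappa)^{-J}|y|/50.$$
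The same argument applies to $X^\top$. ∎

### B Proof of Theorem 2

Fix scores with $\gamma>0$. Comparing the objective in (4) at $\widehat\alpha$ and at $\alpha^\circ$ gives
$$|\widehat\alpha|^2\le|\alpha^\circ|^2+o_p(1),\qquad \widehat K\widehat\alpha-\widehat c=O_p(\eta).$$
Hence $K\widehat\alpha\to c$. Since $\alpha^\circ$ is the unique minimum-norm solution, $\widehat\alpha\to\alpha^\circ$ in probability.

For $b\in V^\perp$ we have $K^\top b=LXb$. By the proof of Lemma 1, these vectors cover $V$. So $q$ exists, and $q=Kp$ for some $p$. The preceding argument, applied to $\widehat K^\top$ and $(\widehat\Delta_1,\dots,\widehat\Delta_N)$, shows that the ridge estimator of $q$ is consistent.

The first-order condition for (4) is $\widehat K^\top(\widehat K\widehat\alpha-\widehat c)=-\eta^2\widehat\alpha$. Thus
$$q^\top(\widehat K\widehat\alpha-\widehat c)=-\eta^2p^\top\widehat\alpha+O_p(T^{-1/2}\eta)=o_p(T^{-1/2}).$$
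Since $(\widehat K-K)(\widehat\alpha-\alpha^\circ)=o_p(T^{-1/2})$ as well,
$$\nu^\top M^\top(\widehat\alpha-\alpha^\circ)=q^\top K(\widehat\alpha-\alpha^\circ)=-q^\top(\widehat K\alpha^\circ-\widehat c)+o_p(T^{-1/2}).$$
Substitute this into (8), using $M^\top\alpha^\circ=M^\top\alpha^*$. ∎

### C A labelled tree and the proof of Theorem 4

Take the infinite $k$-regular tree with root $0$. Write $|v|$ for depth and $u\sim v$ for adjacency. Give each vertex other than the root a label $(a,b)\in\{1,\dots,k\}^2$, called its row and column.

- The children of the root have labels $(a,1)$, for $a=1,\dots,k$.
- A vertex of odd depth with label $(a,b)$ has children $(a,b')$, for $b'\ne b$.
- A non-root vertex of even depth with label $(a,b)$ has children $(a',b)$, for $a'\ne a$.

In *structure* $j\in\{0,1\}$, call a vertex *latent* if its depth has parity $j$, and *noisy* otherwise. The groups are the rows in structure 0 and the columns in structure 1. The labelling gives the following property in both structures.

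> **(★)** For every latent vertex $p$ and every group $A$, either $p\in A$, or $p$ has a child that lies in $A$ together with all of its own children.

In a Markov field on the tree, the noisy vertices are independent given the latent ones. This is the observation behind the coding method of Besag (1974).

**Lower bound.** Keep the ball of radius $d$. Its root is the treated unit and its other vertices are controls. Any remaining controls are independent standard normal noise. Put $\theta=(5k/\kappa)^{1/2}\le1/(2k)$.

*Step 1: two decompositions of one covariance.* Let $\mathcal A$ be the adjacency matrix and $\Gamma=(I-\theta\mathcal A)^{-1}$, so that $\|\Gamma\|\le2$. Let $\xi\sim N(0,\Gamma)$. Given its latent coordinates, its noisy coordinates are independent, with variance one and means $\theta\sum_{u\sim v}\xi_u$. Hence
$$\Gamma=H_jH_j^\top+\Pi_j,$$
where $\Pi_j$ is the diagonal indicator of the noisy vertices. The rows of $H_j$ satisfy $|h_v|\le\sqrt2$ and
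$$h_v=\theta\sum_{u\sim v}h_u\qquad\text{for noisy }v.\tag{9}$$
In each structure, take the factor shift $\nu=h_0$. Then
$$h_v^\top\nu=\Gamma_{v0}\quad(v\ne0),\qquad h_0^\top\nu=\Gamma_{00}-j.\tag{10}$$

*Step 2: the leaves.* Property (★) fails at latent leaves, so we modify the one structure whose leaves are latent. By symmetry, $\Gamma_{v0}=g_{|v|}>0$, where
$$g_n=\theta\{g_{n-1}+(k-1)g_{n+1}\}\quad(1\le n\le d),\qquad g_{d+1}=0.$$
Backward induction gives $g_n\le g_{n-1}$.

Replace each leaf row by $g_d/g_{d-2}$ times the row of its grandparent. Then recompute the rows at depth $d-1$ from (9). Both (9) and (10) still hold. Each leaf row moves by at most $2\sqrt2$, and each row at depth $d-1$ by at most $2\sqrt2k\theta$.

Write $\widetilde H_j$ for the resulting matrices, and put $\Theta=\operatorname{diag}(\theta^{|v|})$. There are at most $k^n$ vertices at depth $n$, so
$$\|\Theta(\widetilde H_j-H_j)\|_F^2\le12k(k\theta^2)^d\le3(k\theta^2)^{d-1}<1.\tag{11}$$
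For $0<\omega\le1/4$, give structure $j$ the loadings $M_+=\omega\Theta\widetilde H_j$, error covariance $I+\omega^2\Theta^2\Pi_j$, zero intercepts, and effect $\tau=\omega j$. Factor directions orthogonal to all loadings may be discarded.

*Step 3: Assumption 3.* Let $y=M_+u$. By (9), every noisy $v$ satisfies
$$y_v=\theta^2y_{\operatorname{parent}(v)}+\sum_{v'\text{ child of }v}y_{v'},\tag{12}$$
with the first term absent at the root.

Fix a group $A$. By (★) and (12), each latent non-leaf $p\notin A$ has $y_p^2$ at most $k\theta^{-4}$ times a sum of squares over a subset of $A$. These subsets are disjoint for distinct $p$. So the latent non-leaves have sum of squares at most $2k\theta^{-4}|y_A|^2$.

A latent leaf has absolute value at most $\theta^2$ times that of its grandparent, and $k^2\theta^4\le1$. Including the latent leaves therefore at most doubles the sum. By (12), the noisy vertices contribute at most $k(1+k\theta^4)\le2k$ times the latent sum. Altogether,
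$$|y|^2\le4k(1+2k)\theta^{-4}|y_A|^2\le\kappa^2|y_A|^2.$$

*Step 4: indistinguishability.* By (10), the two structures have the same observed means in both regimes. The unmodified structure has covariance $I+\omega^2\Theta\Gamma\Theta$. By (11),
$$\|\Sigma_0-\Sigma_1\|_F\le7\omega^2(k\theta^2)^{(d-1)/2}.$$
Both covariances lie between $I$ and $4I$. The Kullback–Leibler divergence between the two panels is thus at most
$$\tfrac12T\|\Sigma_0-\Sigma_1\|_F^2\le25\,T\omega^4(k\theta^2)^{d-1}.$$

Take $\omega=\frac14\min\{1,(k\theta^2)^{-(d-1)/4}T^{-1/4}\}$. The divergence is below $0.1$, so the total variation distance is below $1/4$ by Pinsker's inequality. The effects differ by $\omega$. Any estimator therefore errs by at least $\omega/2$ with probability above $3/8$ in one of the structures. Since $k\theta^2=5k^2/\kappa$, this proves the lower bound.

**Upper bound.** The estimator $\widehat\Delta_0$ has bias at most $4$ and variance at most $16/T$, so $R^*\le C$. Since $N<k^{d+1}\le\kappa^d$, this covers $T<N$.

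For $T\ge N$, take $\eta=C\sqrt{N/T}$. By the Davidson–Szarek bound and Markov's inequality, the two sampling conditions of Theorem 3 hold with probability at least $0.9$. Take $\delta=0.1$.

If $k=2$, then $r\le d$ and $N\le2d+1$, so (b) gives $\gamma^{-1}\le\kappa^{Cd}$. If $k\ge3$, then $3r\le N<k^{d+1}$ and $\log(0.4k)\ge(\log k)/7$. So $J\le7(d+1)$, and (c) gives the same conclusion. Now apply (6). For known groups, use (a) instead. ∎

### D Proof of Theorem 5

**No two candidates cross.** Take two structures with the same observed laws. A grouping does not cross itself. So there are disjoint sets $A$ and $B$, with $A$ sufficient in the first structure and $B$ sufficient in the second.

Let $h(W_B)$ be a bridge function in the second structure. Conditional independence there gives, before treatment,
$$E[Y-h(W_B)\mid W_A]=0.$$
This is a property of the observed law. In the first structure, it says $E[f(\lambda)\mid W_A]=0$, where $f(\lambda)=E[Y(0)-h(W_B)\mid\lambda]$. Completeness gives $f=0$ almost surely under $P_0$, and hence under $P_1$. In both structures, $\tau$ is thus the observed post-treatment mean of $Y-h(W_B)$.

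**Two candidates cross.** Call them $(A_a)$ and $(B_b)$. Choose a unit $i(a,b)\in A_a\cap B_b$ for each pair $(a,b)$, and make all other controls constant.

*Step 1: the pre-treatment law.* Put spins $\xi_v\in\{-1,1\}$ on the infinite labelled tree. The root is uniform. Each child independently copies its parent with probability $e^\beta/(2\cosh\beta)$, where $\beta=1/(2k)$, and otherwise takes the opposite sign. Set $Y(0)=\xi_0$.

Unit $i(a,b)$ draws an independent integer $n\ge0$ with $P(n\ge l)=2^{-l}$. It reports $n$ and the spins of all vertices with label $(a,b)$ and depth at most $n$. There are countably many possible reports, so they can be coded as integers.

In structure $j$, let $\lambda$ be the collection of latent spins. Given $\lambda$, the noisy spins are independent, with
$$E[\xi_v\mid\lambda]=\tanh\Big(\beta\sum_{u\sim v}\xi_u\Big).\tag{13}$$
Different units use disjoint sets of vertices, so they are conditionally independent in both structures.

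*Step 2: every group is sufficient.* Fix a structure and one of its groups. For each latent $p$, we construct a bounded function $\phi_p$ of the group's spins with $E[\phi_p\mid\lambda]=\xi_p$.

If $p$ lies in the group, take $\phi_p=\xi_p$. Otherwise let $v$ be the child given by (★). By (13), $E[\xi_v\mid\lambda]=c_0+c_1\xi_p$, where $c_0$ and $c_1>0$ depend only on the spins of the children of $v$. These children are latent and lie in the group. Take $\phi_p=(\xi_v-c_0)/c_1$.

Distinct $p$ use distinct noisy spins. So for every finite set $S$ of latent vertices,
$$E\Big[\prod_{p\in S}\phi_p\;\Big|\;\lambda\Big]=\prod_{p\in S}\xi_p.$$
The product on the left involves only spins up to some depth $l$. Multiply it by $2^{kl}$ and by the indicator that all $k$ reporting units of the group drew $n\ge l$. This gives a bounded function of their reports with the same conditional mean.

By linearity, every function of finitely many latent spins is the conditional mean of a bounded function of the group's outcomes. This includes $E[Y(0)\mid\lambda]$, so the group carries a bounded bridge function. If an integrable $f(\lambda)$ has conditional mean zero given the group's outcomes, then it is orthogonal to every function of finitely many latent spins, and so $f=0$. Thus all $A_a$ are sufficient in structure 0, and all $B_b$ in structure 1.

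*Step 3: the post-treatment law.* In each structure, define
$$\frac{dP_1}{dP_0}(\lambda)=1+\tfrac12E[\xi_0\mid\lambda].$$
Since $\xi_0$ and $W$ are independent given $\lambda$, the post-treatment mean of any bounded $g(W)$ equals $E[g(W)(1+\xi_0/2)]$ in both structures. Let $Y(1)\in\{-1,1\}$ be independent of everything else, with mean $1/4$. The observed laws then agree.

The post-treatment mean of $Y(0)$ is $\frac12E\{E[\xi_0\mid\lambda]^2\}$. It equals $1/2$ in structure 0. In structure 1, (13) bounds it by $\frac12\tanh^2(1/2)<1/8$. So $\tau=-1/4$ in one structure and $\tau>1/8$ in the other.

**The threshold.** Two crossing groupings have $k^2$ disjoint nonempty intersections, which requires $N\ge k^2$. Conversely, the rows and columns of a $k\times k$ array of controls cross. ∎
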